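\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\usepackage{hyperref}

\newcommand{\cH}{\mathcal{H}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\HS}{\mathrm{HS}}
\DeclareMathOperator*{\argmin}{argmin}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}{Remark}

\title{\bf An Elementary Proof of the Transfer Learning Bound for Kernel-based Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kernel ridge regression can borrow strength from related studies in two steps: fit the pooled data, then correct the fit on the target data. Wang, Wang, He and Feng proved a high-probability error bound for this estimator. We give a short proof of their theorem from first principles. Both steps are controlled by one Cauchy--Schwarz inequality. The comparison between empirical and population integral operators, usually taken from matrix concentration theory, is obtained by resampling the design and applying Markov's inequality. The proof covers the whole parameter range of the original theorem and removes the number of sources from the bound.
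\end{abstract}

\section{Introduction}
Kernel ridge regression (KRR) is a standard method of nonparametric estimation, and its behavior on a single sample is well understood \citep{smale,caponnetto}. When that sample is small, it is natural to add data from studies that have the same covariate distribution and similar regression functions. This is transfer learning under posterior drift.

For this problem, \citet{wang} introduced the estimator $\cA_h$-TKRR. It runs KRR on $N$ observations, pooled from the target and from the sources within distance $h$ of it, and then runs KRR again on the $n_0$ target residuals. Their main result, Theorem 4.4, bounds the error with high probability at the rate
\[
N^{-\frac{r}{2r+\alpha}}+h^{\frac{\alpha}{1+\alpha}}n_0^{-\frac{1}{2+2\alpha}},
\]
where $r$ measures smoothness and $\alpha$ measures the capacity of the kernel. This does not follow from two applications of the single-sample theory. The pooled observations are not identically distributed, the target data are used twice, and the constants must be uniform in $h$. Our goal is a proof that deals with these points briefly and imports no concentration inequality or learning rate.

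\subsection{Our contributions}
The estimator and its rate are due to \citet{wang}. Our contribution is the argument, which has three features.
\begin{itemize}
\item \textit{Elementary operator comparison:} The $n$-th power of an average of $n$ operators is the mean of a product of resampled factors. Each factor drawn for the first time is independent of the earlier ones, and so contracts in mean square. This gives the lower bound on the empirical integral operator in Lemma~\ref{lem:lower}, directly in infinite dimensions.
\item \textit{One inequality for both steps:} Every part of the error solves a ridge equation and is bounded by Lemma~\ref{lem:energy}. We need no population ridge solution and no expansion of a difference of inverses. The pooled residuals are treated as one centered sum, so there is no union bound over sources.
\item \textit{Full strength:} Theorem~\ref{thm:main} allows the same $r$, $\alpha$, $h$ and confidence levels as the original. The factor $\log(12m_h/\delta)$ in the transferring error, where $m_h$ counts the pooled studies, improves to $\sqrt{\log(12/\delta)}$. Smoothness is needed only for the pooled regression function.
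\end{itemize}

\subsection{Related works}
Two-step transfer estimators were developed for linear models by \citet{bastani} and \citet{li}. Kernel versions whose first step uses only source data are analyzed by \citet{du} and \citet{linreimherr}. The closest work is \citet{wang}. Their proof uses the integral operator method of \citet{smale} and \citet{caponnetto}, and separates the two steps through an oracle estimator that starts from the true pooled regression function. We keep the operator formulation, and the term $z$ in \eqref{eq:decomp} below is the error of that oracle. Our account of their proof is based on their main text; we have not consulted their supplement.

Results like Lemma~\ref{lem:lower} are known. In the KRR literature \citep{fischer,linwangzhou} they are derived from noncommutative concentration inequalities \citep{ahlswede,tropp,minsker}, which rest on the Golden--Thompson inequality or Lieb's concavity theorem. \citet{mourtada} avoid these tools for bounds in expectation by using exchangeability, an idea that we also use in our last step. The contraction in our proof is the one behind the randomized Kaczmarz method \citep{strohmer}; see \citet{huang} for products of random contractions and \citet{recht} for products sampled with and without replacement. We have not seen it combined with resampling to bound a sum. Lemma~\ref{lem:sum} is a case of the classical Bernstein inequality in Hilbert space, and we include its proof by the method of \citet{pinelis}.

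\subsection{Paper organization}
Section~\ref{sec:pre} fixes the notation and the model, and Section~\ref{sec:est} recalls the estimator. Section~\ref{sec:theory} states the theorem, and Section~\ref{sec:con} concludes. The Supplemental Material, which follows directly, contains the complete proof.

\section{Preliminaries}\label{sec:pre}

\subsection{Notation}
The covariates have law $\rho$ on $\mathcal X$, and $\|\cdot\|_\rho$ is the norm of $\mathcal L_2(\mathcal X,\rho)$. For operators, $\|\cdot\|$ and $\|\cdot\|_{\HS}$ are the operator and Hilbert--Schmidt norms, $\preceq$ is the positive semidefinite order, and $S+\lambda$ means $S+\lambda I$. We write $f\otimes g$ for the operator $\langle g,\cdot\rangle f$. Constants are called \emph{universal} if they depend only on the parameters $\kappa,\gamma,B,Q,\alpha$ below and on the proportionality constants in the choice of $\lambda_1,\lambda_2$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide only universal constants.

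\subsection{Reproducing kernel}
Let $K$ be a measurable kernel with $K(x,x)\le\kappa^2$ and separable reproducing kernel Hilbert space $\cH_K$. Put $K_x=K(x,\cdot)$. The integral operator $L=\int K_x\otimes K_x\,d\rho(x)$ satisfies $\|L^{1/2}f\|_K=\|f\|_\rho$ for $f\in\cH_K$. For $\lambda>0$ set $W_\lambda=(L+\lambda)^{-1/2}$. The effective dimension is
\[
\cN(\lambda)=\operatorname{Tr}(W_\lambda LW_\lambda)=\int\|W_\lambda K_x\|_K^2\,d\rho(x)\le\kappa^2/\lambda .
\]

\subsection{Sources, target and similarity}
Study $k\in\{0,\dots,m\}$ supplies $n_k$ copies of a pair $(x,y)$ with
\[
x\sim\rho,\qquad y=f_\rho^{(k)}(x)+\epsilon,\qquad E[\epsilon\mid x]=0,\qquad f_\rho^{(k)}\in\cH_K .
\]
All observations are independent, and the law of the noise may depend on $k$ and $x$. Study $0$ is the target. The transferable sources form the set $\cA_h=\{k\ge1:\|f_\rho^{(k)}-f_\rho^{(0)}\|_K\le h\}$. With $k$ ranging over $\{0\}\cup\cA_h$, define
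\[
N=\sum_kn_k,\qquad f_\rho^p=\sum_k\frac{n_k}{N}f_\rho^{(k)},\qquad D=\max_k\|f_\rho^{(k)}-f_\rho^p\|_K .
\]
Then $\|f_\rho^p-f_\rho^{(0)}\|_K\le h$ and $D\le2\min\{h,\max_k\|f_\rho^{(k)}\|_K\}$. We list the pooled observations as $(x_i,y_i)_{i\le N}$, with the $n_0$ target observations first.

\section{Two-step Transfer Learning for Kernel Ridge Regression}\label{sec:est}
The estimator $\cA_h$-TKRR is $\widehat f=\widehat f^p+\widehat f^{\rm de}$, where the transferring and debiasing steps compute
\begin{align*}
\widehat f^p&=\argmin_{f\in\cH_K}\Big\{\frac1N\sum_{i\le N}\big(y_i-f(x_i)\big)^2+\lambda_1\|f\|_K^2\Big\},\\
\widehat f^{\rm de}&=\argmin_{f\in\cH_K}\Big\{\frac1{n_0}\sum_{i\le n_0}\big(y_i-\widehat f^p(x_i)-f(x_i)\big)^2+\lambda_2\|f\|_K^2\Big\}.
\end{align*}
Let $T$ and $T_0$ be the averages of $K_{x_i}\otimes K_{x_i}$ over $i\le N$ and over $i\le n_0$, respectively. The first-order conditions of the two problems give
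\begin{equation}\label{eq:normal}
(T+\lambda_1)\widehat f^p=\frac1N\sum_{i\le N}y_iK_{x_i},\qquad
(T_0+\lambda_2)\widehat f=\frac1{n_0}\sum_{i\le n_0}y_iK_{x_i}+\lambda_2\widehat f^p .
\end{equation}
Thus the first step affects $\widehat f$ only through the operator $R=\lambda_2(T_0+\lambda_2)^{-1}$.

\section{Theoretical Guarantees}\label{sec:theory}
We use Assumptions 4.1--4.3 of \citet{wang}, leaving out their smoothness condition on $f_\rho^{(0)}$.

\begin{assumption}\label{as:noise}
There are $\gamma,B>0$ such that, in every study, $E[\epsilon^j\mid x]\le\frac12j!\,\gamma^2B^{j-2}$ for all integers $j\ge2$.
\end{assumption}

\begin{assumption}\label{as:cap}
There are $\alpha\in(0,1]$ and $Q\ge1$ such that $\cN(\lambda)\le Q\lambda^{-\alpha}$ for all $\lambda>0$.
\end{assumption}

\begin{assumption}\label{as:smooth}
There are $r\in[\frac12,1]$ and $g_\rho^p\in\mathcal L_2(\mathcal X,\rho)$ such that $f_\rho^p=L^rg_\rho^p$.
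\end{assumption}

Write $G=\|g_\rho^p\|_\rho$ and $\sigma_0=2\max\{\gamma,B\}$. Assumptions \ref{as:noise} and \ref{as:smooth} enter only through
\begin{equation}\label{eq:conseq}
E\big[e^{|\epsilon|/\sigma_0}\mid x\big]\le e,\qquad \lambda\|W_\lambda f_\rho^p\|_K\le G\lambda^r .
\end{equation}
The first bound holds because $2E[\cosh(\epsilon/\sigma_0)\mid x]\le2+\sum_{j\ge1}4^{-j}<e$. For the second, $L^{1/2}$ maps $\mathcal L_2(\mathcal X,\rho)$ into $\cH_K$ with norm at most one, and $s^{r-1/2}(s+\lambda)^{-1/2}\le\lambda^{r-1}$ for $s\ge0$.\footnote{We read Assumption~\ref{as:smooth} as an identity in $\cH_K$. If it is given only almost everywhere, project each $f_\rho^{(k)}$ onto $(\ker L)^\perp$. This changes the functions on a null set and increases no norm or distance.}

\begin{theorem}[\textbf{Upper bound of $\cA_h$-TKRR}]\label{thm:main}
Let Assumptions \ref{as:noise}--\ref{as:smooth} hold, and take $\lambda_1\asymp N^{-\frac1{2r+\alpha}}$ and $\lambda_2\asymp h^{-\frac2{1+\alpha}}n_0^{-\frac1{1+\alpha}}$. If $\delta\in(0,1)$ satisfies
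\begin{equation}\label{eq:delta}
\log\frac{C_0}{\delta}\le\min\Big\{N^{\frac{2r+\alpha-1}{2(2r+\alpha)}}(\log N)^{-\frac12},\ h^{-\frac2{1+\alpha}}n_0^{\frac{\alpha}{2+2\alpha}}(\log n_0)^{-\frac12}\Big\},
\end{equation}
then with probability at least $1-\delta$,
\begin{equation}\label{eq:main}
\|\widehat f-f_\rho^{(0)}\|_\rho\le
\underbrace{C_1N^{-\frac r{2r+\alpha}}\sqrt{\log\frac{12}\delta}}_{\text{Transferring error}}
+\underbrace{C_2h^{\frac\alpha{1+\alpha}}n_0^{-\frac1{2+2\alpha}}\log\frac{12}\delta}_{\text{Debiasing error}} .
\end{equation}
Here $C_0$ and $C_2$ are universal, and $C_1$ depends in addition only on $G$ and $\max_{k\in\{0\}\cup\cA_h}\|f_\rho^{(k)}\|_K$.
\end{theorem}

The proof is in Section~\ref{sec:proof}. Condition \eqref{eq:delta} is the one imposed by \citet{wang}, and it presupposes $n_0\ge2$. For $h=0$ we read $\lambda_2=\infty$ and $\widehat f^{\rm de}=0$. Since $\sqrt{\log(12/\delta)}\le\log(12m_h/\delta)$ with $m_h=|\cA_h|+1$, Theorem~\ref{thm:main} contains their Theorem 4.4. As there, the norms of the regression functions enter only through $C_1$.

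\begin{remark}\label{rem:const}
The proof first gives \eqref{eq:main} with $C_1\asymp1+D+G$ and $C_2\asymp1+G$. Its last step makes $C_2$ universal, at the price of $C_1\asymp1+D+Ge^{G^2/2}$. Some such price is unavoidable: Section~\ref{sec:example} shows that if $C_0$ and $C_2$ are universal, then $C_1$ cannot be polynomial in the norms, either in \eqref{eq:main} or in the original bound.
\end{remark}

\section{Conclusion}\label{sec:con}
The upper bound for $\cA_h$-TKRR follows from the ridge equations and two tail bounds, each proved by a short recursion and Markov's inequality. The minimax lower bound and the aggregation procedure of \citet{wang} are separate results, which we have not revisited. Lemma~\ref{lem:lower} does not involve the responses, so it applies equally to other kernel methods that need only a lower bound on the empirical integral operator.

\bigskip
\begin{center}{\Large\bf Supplemental Material}\end{center}
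\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theHsection}{S\arabic{section}}

\section{Auxiliary Lemmas}
In this section $x_1,\dots,x_n$ are independent with law $\rho$. We fix $\lambda>0$ and write $S=\frac1n\sum_iK_{x_i}\otimes K_{x_i}$ and $W=W_\lambda$.

\begin{lemma}[\textbf{Operator comparison}]\label{lem:lower}
The inequality
\begin{equation}\label{eq:compare}
L+\lambda\preceq8(S+\lambda)
\end{equation}
always holds if $\lambda\ge\kappa^2$. Otherwise it fails with probability at most $2\cN(\lambda)e^{-n\lambda/(12\kappa^2)}$.
\end{lemma}

\begin{proof}
The first claim follows from $L\preceq\kappa^2I$. For $\lambda<\kappa^2$ put
\[
\theta=\frac{\lambda}{2\kappa^2},\qquad A_i=\theta W(K_{x_i}\otimes K_{x_i}+\lambda)W,\qquad A=\frac1n\sum_iA_i=\theta W(S+\lambda)W .
\]
Then $0\preceq A_i\preceq I$ and $EA_i=\theta I$.

Draw indices $i_1,\dots,i_n$ uniformly from $\{1,\dots,n\}$, independently of each other and of the data. Fix $v_0\in\cH_K$ and let $v_{j+1}=(I-A_{i_{j+1}})v_j$. Given $i_1,\dots,i_j$, at least $n-j$ of the $A_i$ have not been drawn and are independent of $v_j$. Using $(I-A_i)^2\preceq I-A_i$, and $A_i\succeq0$ for those already drawn, we get
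\[
E\|v_{j+1}\|_K^2\le E\|v_j\|_K^2-\frac1n\sum_iE\langle v_j,A_iv_j\rangle_K\le\Big(1-\frac{n-j}{n}\theta\Big)E\|v_j\|_K^2 .
\]
The mean of $v_n$ given the data is $(I-A)^nv_0$. Hence, by Jensen's inequality,
\[
E\|(I-A)^nv_0\|_K^2\le E\|v_n\|_K^2\le e^{-n\theta/2}\|v_0\|_K^2 .
\]
Put $M=WLW$ and $Z=\|(I-A)^nM^{1/2}\|_{\HS}^2$. Summing over the images $v_0$ of an orthonormal basis under $M^{1/2}$ gives $EZ\le\cN(\lambda)e^{-n\theta/2}$.

Suppose that \eqref{eq:compare} fails. Since $A-\theta I$ is compact, $A$ then has a unit eigenvector $\phi$ with eigenvalue below $\theta/8$. From $A\succeq\theta\lambda W^2=\theta(I-M)$ we obtain $\langle\phi,M\phi\rangle_K\ge7/8$, so
\[
Z\ge\|M^{1/2}(I-A)^n\phi\|_K^2\ge\tfrac78(1-\theta/8)^{2n}\ge\tfrac12e^{-n\theta/3}.
\]
By Markov's inequality, this has probability at most $2\cN(\lambda)e^{-n\theta/6}$.
\end{proof}

\begin{lemma}[\textbf{Ridge equations}]\label{lem:energy}
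If \eqref{eq:compare} holds and $(S+\lambda)f=g+Sg'$ in $\cH_K$, then
\[
\max\big\{\|f\|_\rho,\ \|S^{1/2}f\|_K,\ \sqrt\lambda\|f\|_K\big\}\le8\big(\|Wg\|_K+\|S^{1/2}g'\|_K\big).
\]
\end{lemma}

\begin{proof}
Let $H=\|(S+\lambda)^{1/2}f\|_K$. By \eqref{eq:compare}, both the maximum and $\|W^{-1}f\|_K$ are at most $\sqrt8H$. Cauchy--Schwarz gives
$H^2=\langle f,g+Sg'\rangle_K\le\sqrt8H\|Wg\|_K+H\|S^{1/2}g'\|_K$.
\end{proof}

\begin{lemma}[\textbf{Sums of vectors}]\label{lem:sum}
Let the pairs $(x_i,w_i)$ be independent, where $w_i$ takes values in $\mathbb R$ or in $\cH_K$ and $E[e^{\|w_i\|/\sigma}\mid x_i]\le e$. Put $\zeta_i=(WK_{x_i})\otimes w_i$. For $t>0$, with probability at least $1-2e^{-t}$,
\[
\Big\|\frac1n\sum_i(\zeta_i-E\zeta_i)\Big\|_{\HS}\le13\sigma\Big(\sqrt{\frac{\cN(\lambda)t}{n}}+\frac{\kappa t}{n\sqrt\lambda}\Big).
\]
\end{lemma}

\begin{proof}
Take $\sigma=1$, write $|\cdot|$ for the Hilbert norm $\|\cdot\|_{\HS}$, and let $\psi(q)=q^2e^q$. The Hessian of $z\mapsto\cosh|z|$ has eigenvalues $\cosh|z|$ and $\sinh|z|/|z|\le\cosh|z|$. For fixed $z$ and centered $U$, Taylor's formula therefore gives
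\[
E\cosh|z+U|\le\big(1+\tfrac12E\psi(|U|)\big)\cosh|z| .
\]
Let $U_i=s(\zeta_i-E\zeta_i)$ with $0<s\le\sqrt\lambda/(4\kappa)$. Since $\psi$ is increasing and convex on $[0,\infty)$, and $q^2e^{q/2}\le16e^{q-2}$ there,
\[
E\psi(|U_i|)\le E\psi(2s|\zeta_i|)\le4s^2E\big[\|WK_{x_i}\|_K^2\|w_i\|^2e^{\|w_i\|/2}\big]\le24s^2\cN(\lambda).
\]
Adding one $U_i$ at a time yields $E\cosh|\sum_iU_i|\le e^{12ns^2\cN(\lambda)}$. By Markov's inequality, $|\sum_iU_i|\le12ns^2\cN(\lambda)+t$ with probability at least $1-2e^{-t}$. Divide by $ns$ and choose $s=\min\{\sqrt{t/(n\cN(\lambda))},\sqrt\lambda/(4\kappa)\}$.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}
Assume $h>0$ for now, and take $C_0\ge12$. Put $t=\log(12/\delta)>1$, $a=N^{-\frac r{2r+\alpha}}$ and $b=h^{\frac\alpha{1+\alpha}}n_0^{-\frac1{2+2\alpha}}$. The choice of $\lambda_1$ and $\lambda_2$ gives
\[
a\asymp(N\lambda_1^\alpha)^{-1/2}\asymp\lambda_1^r\lesssim\sqrt{\lambda_1},\qquad
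b\asymp(n_0\lambda_2^\alpha)^{-1/2}\asymp h\sqrt{\lambda_2}.
\]
Define
\[
\xi=\frac1N\sum_{i\le N}\big(y_i-f_\rho^p(x_i)\big)K_{x_i},\qquad
\xi_0=\frac1{n_0}\sum_{i\le n_0}\big(y_i-f_\rho^{(0)}(x_i)\big)K_{x_i}.
\]
Both are centered; for $\xi$ this holds because $\sum_kn_kL(f_\rho^{(k)}-f_\rho^p)=0$.

\medskip\noindent\textbf{Step 1: five events.}
We claim that each of the following fails with probability at most $2e^{-t}=\delta/6$:
\begin{gather}
L+\lambda_1\preceq8(T+\lambda_1),\qquad L+\lambda_2\preceq8(T_0+\lambda_2),\label{eq:ev1}\\
\|W_{\lambda_1}\xi\|_K\lesssim(1+D)a\sqrt t,\qquad
\|W_{\lambda_2}\xi_0\|_K\lesssim bt,\qquad
\|W_{\lambda_2}(T_0-L)\|\lesssim b\sqrt t .\label{eq:ev2}
\end{gather}
Let $(n,\lambda)$ be $(N,\lambda_1)$ or $(n_0,\lambda_2)$. Since $n_0^{\alpha/(2+2\alpha)}\gtrsim\sqrt{\log n_0}$, condition \eqref{eq:delta} implies
\begin{equation}\label{eq:nlambda}
n\lambda\ge c\,\log n\,\log(C_0/\delta),
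\end{equation}
with a universal $c>0$ that does not depend on $C_0$. If $\lambda<\kappa^2$, this forces $n\gtrsim\log C_0$. For large $C_0$ both logarithms then exceed $24\kappa^2/c$, so $n\lambda\ge12\kappa^2(\log n+t)$ and $\cN(\lambda)\le\kappa^2/\lambda\le n$. Lemma~\ref{lem:lower} now gives the claim for \eqref{eq:ev1}.

By \eqref{eq:conseq}, Lemma~\ref{lem:sum} applies to $w_i=y_i-f_\rho^p(x_i)$ on the pooled sample, with $\sigma=\sigma_0+\kappa D$. On the target sample it applies to $w_i=y_i-f_\rho^{(0)}(x_i)$ with $\sigma=\sigma_0$, and to $w_i=K_{x_i}$ with $\sigma=\kappa$. As $t\lesssim n\lambda$ by \eqref{eq:nlambda}, its bound is
\[
\lesssim\sigma\sqrt{\frac{t}{n\lambda^\alpha}}\,\Big(1+(t/n)^{\alpha/2}\Big).
\]
Because $t\lesssim N\lambda_1\lesssim N$, this gives the first bound in \eqref{eq:ev2}. It also gives the second, and the third when $t\le n_0$. When $t>n_0$ we have $\lambda_2\gtrsim1$, and the third holds surely:
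$\|W_{\lambda_2}(T_0-L)\|\le\kappa^2\lambda_2^{-1/2}\lesssim\lambda_2^{-\alpha/2}\lesssim b\sqrt t$.

\medskip\noindent\textbf{Step 2: three ridge equations.}
Work on these five events, and define $u,v,z$ by
\[
(T+\lambda_1)u=\xi,\qquad(T+\lambda_1)v=\lambda_1f_\rho^p,\qquad(T_0+\lambda_2)z=\xi_0+\lambda_2(f_\rho^p-f_\rho^{(0)}).
\]
By \eqref{eq:normal},
\begin{equation}\label{eq:decomp}
\widehat f^p-f_\rho^p=u-v,\qquad\widehat f-f_\rho^{(0)}=Ru-Rv+z .
\end{equation}
Lemma~\ref{lem:energy} with $g'=0$, together with \eqref{eq:conseq} and \eqref{eq:ev2}, gives
\begin{align}
\|u\|_\rho+\sqrt{\lambda_1}\|u\|_K&\lesssim(1+D)a\sqrt t,\label{eq:u}\\
\|v\|_\rho+\|T^{1/2}v\|_K+\sqrt{\lambda_1}\|v\|_K&\lesssim Ga,\label{eq:v}\\
\|z\|_\rho&\lesssim bt+h\sqrt{\lambda_2}\lesssim bt.\label{eq:z}
\end{align}
In particular, $\|u\|_K\lesssim(1+h)\sqrt t$ and $\|v\|_K\lesssim G$. Bounds \eqref{eq:u} and \eqref{eq:v} use only the two events that involve $\lambda_1$. They settle the case $h=0$, in which $\widehat f-f_\rho^{(0)}=u-v$.

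\medskip\noindent\textbf{Step 3: passing through the debiasing step.}
For every $f\in\cH_K$,
\begin{equation}\label{eq:R}
\|Rf\|_\rho\lesssim\|f\|_\rho+\frac{b\sqrt t}{1+h}\|f\|_K .
\end{equation}
Indeed, if $h\ge1$, apply Lemma~\ref{lem:energy} to $(T_0+\lambda_2)Rf=\lambda_2f$ to get $\|Rf\|_\rho\le8\sqrt{\lambda_2}\|f\|_K\asymp(b/h)\|f\|_K$. If $h<1$, apply it to
\begin{equation}\label{eq:IR}
(T_0+\lambda_2)(f-Rf)=T_0f
\end{equation}
with $g=Lf+(T_0-L)f$ and $g'=0$. Then use $\|W_{\lambda_2}Lf\|_K\le\|f\|_\rho$ and the last bound in \eqref{eq:ev2}.

Since \eqref{eq:R} holds for all $f$ at once, it applies to $u$ and $v$ even though they depend on the target data. Thus
\begin{equation}\label{eq:Ruv}
\|Ru\|_\rho\lesssim(1+D)a\sqrt t+bt,\qquad\|Rv\|_\rho\lesssim Ga+Gb\sqrt t .
\end{equation}
With \eqref{eq:decomp} and \eqref{eq:z}, this proves \eqref{eq:main} for $C_1\asymp1+D+G$ and $C_2\asymp1+G$.

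\medskip\noindent\textbf{Step 4: removing $G$ from $C_2$.}
If $t\ge G^2$, the term $Gb\sqrt t$ in \eqref{eq:Ruv} is at most $bt$, and we are done. Suppose $t<G^2$, and let $\chi$ be the indicator of the first event in \eqref{eq:ev1}. Both $\chi$ and $v=\lambda_1(T+\lambda_1)^{-1}f_\rho^p$ are symmetric functions of the i.i.d.\ points $x_1,\dots,x_N$. Hence, by \eqref{eq:v}, which holds whenever $\chi=1$,
\[
E\big[\chi\|T_0^{1/2}v\|_K^2\big]=E\big[\chi\,v(x_1)^2\big]=E\big[\chi\|T^{1/2}v\|_K^2\big]\lesssim G^2a^2 .
\]
By Markov's inequality, $\chi\|T_0^{1/2}v\|_K\lesssim Ge^{t/2}a$ outside a sixth event of probability at most $\delta/6$. Apply Lemma~\ref{lem:energy} to \eqref{eq:IR} for $f=v$, this time with $g=0$ and $g'=v$:
\[
\|Rv\|_\rho\le\|v\|_\rho+8\|T_0^{1/2}v\|_K\lesssim Ge^{G^2/2}a .
\]
Use this in place of the second bound in \eqref{eq:Ruv}. In both cases \eqref{eq:main} holds with probability at least $1-\delta$, with $C_1\asymp1+D+Ge^{G^2/2}$ and a universal $C_2$. Finally, recall that $D\le2\max_k\|f_\rho^{(k)}\|_K$. \qed

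\section{The Example in Remark \ref{rem:const}}\label{sec:example}
This section is not needed for Theorem~\ref{thm:main}. Let $\mathcal X=\{0,1\}$, $\rho(\{1\})=1/N$ and $K(x,x')=1+xx'$. Take $n_0=2$, one source, no noise, and $f_\rho^{(0)}(x)=f_\rho^{(1)}(x)=Gx$ with $G=\log^2N$. The assumptions hold with $r=\frac12$, $\alpha=1$ and $Q=\kappa^2=2$, and all the norms in question equal $G$. Put $\delta=1/(3N)$ and $h=1/\log(C_0/\delta)$. For large $N$, condition \eqref{eq:delta} holds and $\lambda_2\asymp\log N$.

With probability at least $1/(eN)>\delta$, we have $x_1=1$ and $x_i=0$ for all $i>1$. On this event \eqref{eq:normal} gives $\|\widehat f^p\|_K\lesssim G/\sqrt N$ and $\widehat f=R\widehat f^p+\frac G2(T_0+\lambda_2)^{-1}K_1$, so
\[
\widehat f(0)=G\Big(\frac1{2\lambda_2}+O\big(\lambda_2^{-2}+N^{-1/2}\big)\Big)\asymp\log N .
\]
The error is therefore at least of order $\log N$. Both \eqref{eq:main} and the original bound are $O(C_1N^{-1/4}\log N+C_2\sqrt{\log N})$. With $C_0$ and $C_2$ fixed, this forces $C_1\gtrsim N^{1/4}=e^{\sqrt G/4}$.

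\end{document}
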